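# Lower Bounds and Exact Control Conditions for a Metric Projection Algorithm for Strict Pseudocontractions on Bounded Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm of Liu, Chang, and Wang projects onto closed convex hulls of approximate fixed points of finitely many strict pseudocontractions, with tolerances governed by a sequence $\{t_n\}$. We find the necessary and sufficient condition on $\{t_n\}$ for strong convergence on all bounded closed convex sets in all uniformly convex, 2-uniformly smooth spaces. It involves the iterated logarithm. Strictly weaker exact conditions are found for the subclass with modulus of convexity of power type and for Hilbert spaces. The main step is a lower bound: in a suitable, arbitrarily small renorming of $\ell_2$, a projection onto the hull of the $\delta$-fixed points can have residual at least $\exp(-B(\log\log(1/\delta))^2)$ for all small $\delta$. We also show that boundedness of the domain cannot be dropped.

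## 1. Introduction

Let $E$ be a real uniformly convex and 2-uniformly smooth Banach space with normalized duality mapping $J$. Let $C\subset E$ be nonempty, bounded, closed, and convex. For $T:C\to C$ we write $A=I-T$ and call $\|Az\|$ the *residual* of $z$. Given $\lambda\in(0,1)$, the mapping $T$ is a *$\lambda$-strict pseudocontraction* if
$$\langle Ax-Ay,J(x-y)\rangle\ge\lambda\|Ax-Ay\|^2,\qquad x,y\in C.\tag{1.1}$$

Bruck [1] proved that convex combinations of approximate fixed points of a nonexpansive mapping are again approximate fixed points. In 2008, Matsushita and Takahashi [2] built a strongly convergent projection method on this fact. Kang and Wang [3] treated two mappings and dispensed with the auxiliary half-space of [2]. In 2012, Liu, Chang, and Wang [4] considered strict pseudocontractions $T_1,\dots,T_N:C\to C$ with common fixed point set $\mathcal F\ne\emptyset$ and the scheme
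$$\begin{aligned}
x_0&=x\in C,\qquad y_n=\sum_{i=1}^N\alpha_{n,i}T_ix_n,\\
C_n&=\overline{\rm co}\Big\{z\in C:\sum_{i=1}^N\|z-T_iz\|\le t_n\|x_n-y_n\|\Big\},\\
x_{n+1}&=P_{C_n}x,\qquad n\ge0.
\end{aligned}\tag{1.2}$$
Here the $\alpha_{n,i}$ are convex weights, $t_n\in(0,1)$, and $P$ is the metric projection. They extended Bruck's inequality to strict pseudocontractions and deduced that $x_n\to P_{\mathcal F}x$ when $t_n\to0$. Their statement omits boundedness of $C$, which is needed (Remark 3.8).

The tolerance in (1.2) contains the current residual, so one very small $t_n$ also helps later steps. How long it helps depends on how much a convex hull can increase residuals. Freund and Kohlenbach [5, 6] gave explicit upper bounds for this increase for nonexpansive mappings. We know of no earlier lower bound excluding a Hölder estimate for strict pseudocontractions. Such a bound must use many points, because for two points (1.1) always gives the exponent $1/2$.

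In this paper we prove such lower bounds and use them to determine exactly how far the hypothesis $t_n\to0$ can be weakened. Put $\beta_n=\log(1/t_n)$. Let $\log^*s$ be the number of times the logarithm must be applied to $s$ to reach a value at most $1$. Theorem 3.5 shows that (1.2) converges to $P_{\mathcal F}x$ for all data in a class below if and only if the corresponding condition holds.

| Class of spaces $E$ as above | Condition as $n\to\infty$ |
|---|---|
| Hilbert spaces | (H) $\ \sum_{k\le n}2^{k-n}\beta_k\to\infty$ |
| Modulus of convexity of power type | (P) $\ \max_{k\le n}2^{k-n}\log\beta_k\to\infty$ |
| All | (U) $\ \max_{k\le n}\big(\log^*\beta_k-(n-k)\big)\to\infty$ |

In each class, one mapping of a compact set and one starting point witness every failure.

## 2. Preliminaries

The modulus of convexity $\delta_E$ has *power type* $q$ if $\delta_E(\varepsilon)\ge c\varepsilon^q$ for some $c>0$. We put
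$$F_\delta=\{z\in C:\|Az\|\le\delta\},\qquad K_\delta=\overline{\rm co}\,F_\delta,$$
and, for a given $x\in C$,
$$\omega_T(\delta)=\sup_{z\in K_\delta}\|Az\|,\qquad \rho(\delta)=\|AP_{K_\delta}x\|\le\omega_T(\delta).$$
The letters $B,c$ denote positive constants that may depend on the space and the mappings. We need four known facts.

**Lemma 2.1** (see [7]). *A smooth Banach space is 2-uniformly smooth if and only if there is $S$ such that, for all $u,v$,*
$$\|v+u\|^2\le\|v\|^2+2\langle u,Jv\rangle+S\|u\|^2.\tag{2.1}$$

**Lemma 2.2** (see [8]). *If $T$ is a strict pseudocontraction in a 2-uniformly smooth space, then $I-\alpha A$ is nonexpansive for all small $\alpha>0$.*

**Lemma 2.3** (Maurey's sampling argument; compare [1]). *If (2.1) holds and $\operatorname{diam}M\le1$, then each $z\in{\rm co}\,M$ is within $\sqrt{S/m}$ of an average of $m$ points of $M$, repetitions allowed.*

Indeed, for independent $M$-valued variables $Z_i$ with mean $z$, (2.1) gives $\mathbb E\|\sum_{i\le m}(Z_i-z)\|^2\le Sm$.

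**Lemma 2.4** (see [9]). *A nonexpansive mapping from a subset of a Hilbert space $H$ into $H$ has a nonexpansive extension to $H$.*

In a Hilbert space, every nonexpansive mapping satisfies (1.1) with $\lambda=1/2$.

## 3. Main Results

We begin by adding small, almost flat faces to a Euclidean ball.

**Lemma 3.1.** *Let $(V,|\cdot|)$ be a finite-dimensional Euclidean space with unit ball $D$. Let $Q\subset\eta D$ be compact, convex, and symmetric, with $\eta\le1/10$. Let $\|\cdot\|_0$ be the norm with unit ball $D+Q$. For $0<\kappa\le1/4$, put*
$$\|v\|^2=(1-\kappa)\|v\|_0^2+\kappa|v|^2.$$
*Then:*

(a) *$\|v\|_0\le\|v\|\le|v|\le(1+\eta)\|v\|_0$, and (2.1) holds with $S=2$.*

(b) *If $\|v\|_0=1$, $\bar v$ is the Euclidean projection of $v$ onto $Q$, and $\hat v=v-\bar v$, then $|\hat v|=1$ and $Jv=\zeta\hat v+\kappa v$ for some $\zeta\in[1/2,1]$.*

(c) *The quantity $\Delta(u,v)=\frac12(\|u+v\|^2+\|u-v\|^2)-\|u\|^2$ satisfies*
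$$\Delta(u,v)\ge\kappa|v|^2,\qquad \Delta(u,v)\ge|v|^2-2\eta(|u|^2+|v|^2).$$

*Proof.* The comparison of norms follows from $D\subset D+Q\subset(1+\eta)D$.

Let $\|v\|_0=1$. Then $|\hat v|=1$. Since $0\in Q$, we have $\langle\bar v,\hat v\rangle\ge0$, so $1\le\langle v,\hat v\rangle\le1+\eta$. Given $u$, put $\tau=\langle u,\hat v\rangle/\langle v,\hat v\rangle$ and $u'=u-\tau v$. Then $u'\perp\hat v$ and
$$v+u=(1+\tau)\bar v+\big((1+\tau)\hat v+u'\big).$$
The last bracket has length at least $|1+\tau|$. Hence
$$\|v+u\|_0^2\le(1+\tau)^2+|u'|^2=1+2\tau+|u-\tau\bar v|^2\le1+2\tau+(1+\eta)^2|u|^2.$$
Thus the convex function $\frac12\|\cdot\|_0^2$ has gradient $\hat v/\langle v,\hat v\rangle$ at $v$, which gives (b). By homogeneity, (2.1) holds with $S=(1+\eta)^4\le2$.

Part (c) follows from the parallelogram law, the convexity of $\|\cdot\|_0^2$, and $(1-2\eta)|z|^2\le\|z\|^2\le|z|^2$. ∎

The next lemma is the main construction. The mapping has two parts. One moves auxiliary coordinates along the almost flat faces. The other is a weak radial contraction, which supplies (1.1). The shape of the domain lets us control the strength of the second part through the auxiliary coordinates alone.

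**Lemma 3.2.** *Let $d\ge2$ be an integer, $L=3\sqrt{1+\log d}$, $\Lambda\ge1$, and $\theta,w,\kappa>0$, with*
$$32\theta\Lambda L\le1,\qquad\eta:=2dw\le1/10.$$
*Let $g:[0,\infty)\to(0,1/2]$ be nonincreasing, Lipschitz, piecewise $C^1$, and equal to $\delta$ on $[\theta,\infty)$. Assume that*
$$t|g'(t)|\le\Lambda g(t),\qquad 4\kappa d^2g(\theta t)\le g(t),\qquad16g(\theta t)^2\le\theta^2w^2g(t).\tag{3.1}$$
*Then there are a space as in Lemma 3.1, a compact convex set $C\subset3D$, and a mapping $T:C\to C$ such that, with $\mu=\theta^2w^2\delta/4$,*
$$\langle Ap-Ap',J(p-p')\rangle\ge\|Ap-Ap'\|^2+\mu\|p-p'\|^2,\qquad p,p'\in C.\tag{3.2}$$
*Moreover, there are $z_1,\dots,z_d\in F_\delta$ whose average $\bar z$ satisfies*
$$\|A\bar z\|\ge\tfrac12wd^{-1/2}g(d^{-1/2}).\tag{3.3}$$

*Proof.* (I) *The space and the domain.* Let $\Omega=\{0\}\cup\{1,\dots,d\}^2$ and $V=\mathbb R^d\times\mathbb R^\Omega$, with
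$$|(a,\xi)|^2=|a|^2+w^2\sum_{\nu\in\Omega}\xi_\nu^2,\qquad Q=\{0\}\times[-\theta,\theta]^\Omega.$$
Since $|\Omega|\le2d^2$, we have $w\sqrt{|\Omega|}\le\eta$. Also $\kappa\le1/4$ by (3.1), so Lemma 3.1 applies.

Put $l_0(a)=0$ and $l_{(i,j)}(a)=\sqrt i\,a_j$. Let $C$ consist of the points $p=(a,\xi)$ with $a_j\ge0$, $\sum a_j\le1$, $\xi_0\le1$, and
$$\max\{\xi_0,l_\nu(a)\}\le\xi_\nu\le\xi_0+l_\nu(a),\qquad\nu\in\Omega.\tag{3.4}$$
This set is compact and convex. Define
$$U=U(\xi)=\max_{1\le i\le d}\big(\text{the $i$th largest of }\xi_{(i,1)},\dots,\xi_{(i,d)}\big).$$
Let $a_i^*$ be the $i$th largest coordinate of $a$. By (3.4), $U\ge\sqrt i\,a_i^*$ for each $i$, and $\xi_0\le U\le\xi_0+|a|$. In particular, $|a|\le\sqrt{1+\log d}\;U$. Since $\sum_\nu l_\nu(a)^2\le d^2|a|^2$, we obtain on $C$
$$|p|\le2|a|+\xi_0\le\min\{3,LU\},\qquad\xi_\nu+\theta|a|\ge\theta U.\tag{3.5}$$

(II) *The mapping.* Put $\chi=\theta^2w^2g(U)$ and $\phi(t)=\int_{\min\{t,1\}}^1g(s)\,ds$, and define
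$$Tp=(1-\chi)p+\big(0,(\phi(\xi_\nu+\theta|a|))_{\nu\in\Omega}\big).$$
Fix $p\in C$ and write $Tp=(a',\xi')$. Then $a'=(1-\chi)a$ and $\xi'_\nu=f(\xi_\nu)$, where $f(t)=(1-\chi)t+\phi(t+\theta|a|)$. The function $f$ is nondecreasing and $(1-\chi)$-Lipschitz, with $f(t)\ge(1-\chi)t$ and $f(1)\le1$. Therefore
$$\xi_0'\le1,\qquad\xi'_\nu\ge l_\nu(a'),\qquad0\le\xi'_\nu-\xi'_0\le l_\nu(a').$$
Thus $Tp\in C$.

(III) *Proof of (3.2).* Parametrize a segment in $C$ with constant velocity $v=(h,s)$, where $\|v\|_0=1$. In Lemma 3.1(b) we have
$$\hat v=(h,\sigma),\qquad\sigma_\nu=\operatorname{sgn}(s_\nu)(|s_\nu|-\theta)_+.$$
In particular, $|h|\le1$ and $|Jv|\le2$. Along the segment $A$ is Lipschitz, and almost everywhere
$$\dot A=\chi v+\dot\chi p+W,\qquad W=\big(0,(g_\nu(s_\nu+\theta b))_\nu\big).$$
Here $b\in[-1,1]$ is the derivative of $|a|$. The coefficient $g_\nu$ equals $g(\xi_\nu+\theta|a|)$ if $\xi_\nu+\theta|a|<1$, and is $0$ otherwise. By (3.5), $0\le g_\nu\le g(\theta U)$.

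We have $(s_\nu+\theta b)\sigma_\nu\ge\sigma_\nu^2$ and $(s_\nu+\theta b)s_\nu\ge-\theta^2/4$. Lemma 3.1(b) and (3.1) now give
$$\langle W,Jv\rangle\ge\frac{w^2}2\sum_\nu g_\nu\sigma_\nu^2-\frac12\kappa d^2\theta^2w^2g(\theta U)\ge\frac{w^2}2\sum_\nu g_\nu\sigma_\nu^2-\frac\chi8.\tag{3.6}$$

The segment splits into finitely many intervals, on each of which $U$ coincides with one coordinate $\xi_*$. By (3.1) and (3.5), $|\dot\chi|\,|p|\le\Lambda L\chi|s_*|$. Hence
$$|\langle\dot\chi p,Jv\rangle|\le\frac\chi{16}\Big(1+\frac{|\sigma_*|}\theta\Big)\le\frac\chi8+\frac{w^2}{16}g(U)\sigma_*^2.\tag{3.7}$$
If $\dot\chi\ne0$, then $U\le\theta$, so $\xi_*+\theta|a|<1$ and
$$g_*\ge g((1+\theta L)U)\ge(1+\theta L)^{-\Lambda}g(U)\ge g(U)/2.$$
In that case the sum in (3.6) absorbs the last term of (3.7). If $\dot\chi=0$, there is nothing to absorb. Since $\langle v,Jv\rangle\ge1$, both cases give
$$\langle\dot A,Jv\rangle\ge3\chi/4.$$

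Next, $|v|\le1.1$ and $|s_*|\le|v|/w$, so
$$|\dot A|\le\chi|v|+\Lambda L\chi|v|/w+g(\theta U)(|v|+\eta)\le2g(\theta U).$$
By (3.1), $\|\dot A\|^2\le\chi/4$. As $\chi\ge4\mu$ and $\|v\|^2\le2$, we conclude that
$$\langle\dot A,Jv\rangle\ge\|\dot A\|^2+\mu\|v\|^2.$$
Integration along the segment and the Cauchy–Schwarz inequality give (3.2).

(IV) *The points.* Let $z_j=(e_j,(l_\nu(e_j))_\nu)\in C$, where $e_j$ is the $j$th unit vector of $\mathbb R^d$. At $z_j$ we have $U=|a|=1$. Hence $\|Az_j\|\le3\theta^2w^2\delta+\eta\delta\le\delta$.

At $\bar z$ we have $\xi_0=0$ and $|a|=d^{-1/2}$. The coordinate of $A\bar z$ with index $0$ therefore has absolute value
$$\phi(\theta d^{-1/2})\ge(1-\theta)d^{-1/2}g(d^{-1/2}).$$
Lemma 3.1(a) now gives (3.3). ∎

**Theorem 3.3.** (i) *In the Euclidean plane there are a compact convex set $C$, a nonexpansive $T:C\to C$, and $x\in C$ with $\|Ax\|=1$ such that $\min\{1,\sqrt{2\delta}\}\le\rho(\delta)\le1$ for all $\delta>0$.*

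(ii) *Let $\varepsilon>0$. There are a uniformly convex, 2-uniformly smooth space $E$ that is $(1+\varepsilon)$-isomorphic to $\ell_2$, a compact convex $C\subset E$, a mapping $T:C\to C$, and a point $x\in C$ with $Tx\ne x$, having the following properties. The mapping $T$ is nonexpansive, has a unique fixed point, and satisfies (1.1) for every $\lambda\in(0,1)$. For all large $\ell$,*
$$\inf_{\delta\ge e^{-\ell}}\rho(\delta)\ge e^{-G(\ell)},\tag{3.8}$$
*where $G(\ell)=B\log^2\ell$.*

(iii) *With $G(\ell)=B\sqrt\ell\,\log^2\ell$ instead, the space in (ii) can be chosen to have modulus of convexity of power type $q$ for every $q>2$.*

*Proof.* (I) *The plane.* Let $C=[-1,1]\times[0,1]$ and $x=(0,1)$. For $0\le s\le1$, set
$$T(0,s)=(0,0),\qquad T(\pm1,s)=(\pm\cos s,\sin s).$$
This mapping is nonexpansive on the union of the three segments. Extend it by Lemma 2.4, compose with $P_C$, and average the result with its conjugate under reflection in the vertical axis. These operations preserve the prescribed values.

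The residual of $(\pm1,s)$ is $|1+is-e^{is}|\le s^2/2$. Thus $K_\delta$ contains $(0,\min\{1,\sqrt{2\delta}\})$. By symmetry, $P_{K_\delta}x=(0,s')$ with $s'\ge\min\{1,\sqrt{2\delta}\}$. Its residual is $s'$, which proves (i).

(II) *Parameters for (ii) and (iii).* For a large integer $k$, put
$$m=2^k,\quad\theta=m^{-3},\quad\Lambda=m^2,\quad\delta_k=e^{-m^2},\quad\psi(t)=\min\{t/\theta,1\}.$$
Let $g=\min\{w^6,g_0\}$, with the following choices.

| Case | $d$ | $\kappa$ | $w$ | $g_0$ |
|---|---|---|---|---|
| (ii) | $2^{30k^2}$ | $\delta_k^2$ | $d^{-2}$ | $\exp(-m^2\psi^{1/(6k)})$ |
| (iii) | $16^m$ | $m^{-4m}$ | $\kappa^k$ | $\delta_k\psi^{-m}$ |

In both cases $\theta\Lambda L\to0$, $dw\to0$, and $\log(1/w)=o(m^2)$. So for large $k$ we have $g=\delta_k$ on $[\theta,\infty)$. Substitution gives $g_0(d^{-1/2})\ge1/e$, hence $g=w^6$ on $[0,d^{-1/2}]$.

The first inequality in (3.1) follows by differentiation. For the other two we use $\psi(\theta t)\ge\theta\psi(t)$.

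- In case (ii), $4\kappa d^2\le\delta_k\le g$, which gives the second inequality. Since $\theta^{1/(6k)}=2^{-1/2}$, we have $g(\theta t)^{\sqrt2}\le g(t)$. Hence $g(\theta t)^2\le w^3g(t)$, and $16w\le\theta^2$ gives the third.
- In case (iii), $g(\theta t)\le m^{3m}g(t)$. It suffices that $4\kappa d^2m^{3m}\le1$ and $16w^4m^{3m}\le\theta^2$. Both hold for large $k$.

Apply Lemma 3.2 and dilate the domain and the mapping by $2^{-k}$. This gives $E^{(k)},C^{(k)},T^{(k)}$ and finitely many *vertices* of residual at most $\delta_k$. Their average $\bar z^{(k)}$ has residual at least $w_k^8$ for large $k$. Inequality (3.2) is preserved, with $\mu_k\ge\delta_k^2$. Together with (2.1) for $S=2$, it yields
$$\|T^{(k)}p-T^{(k)}p'\|^2\le(1-2\delta_k^2)\|p-p'\|^2.\tag{3.9}$$

(III) *The space.* For a large $k_0$, set
$$E=\Big(\sum_{k\ge k_0}E^{(k)}\Big)_{\ell_2},\quad C=\prod_kC^{(k)},\quad T=\prod_kT^{(k)},\quad x=(\bar z^{(k)})_k.$$
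Then $C$ is compact and convex, $\operatorname{diam}C\le1$, and $Tx\ne x$. The norm is $(1+\varepsilon)$-equivalent to the Hilbert norm $|\cdot|$ of the sum. The duality mapping acts blockwise, so (2.1) and (1.1) pass to the sum. By (3.9), $T$ is nonexpansive and has a unique fixed point $p$.

Suppose $\|u\pm v\|\le1$, and put $\Delta=\Delta(u,v)\le2(1-\|u\|)$. The sequences $\kappa_k$ and $\eta_k$ decrease to $0$. Apply the first estimate of Lemma 3.1(c) to the blocks up to $k$ and the second to the remaining blocks. This gives
$$|v|^2\le\Delta/\kappa_k+3\eta_{k+1},\qquad k\ge k_0.$$
Hence $E$ is uniformly convex.

In case (iii) we also have $\eta_{k+1}\le\kappa_{k+1}^k$. For small $\Delta>0$, choose $k$ with $\kappa_{k+1}^{k+1}\le\Delta<\kappa_k^k$. Then $|v|^2\le4\Delta^{1-1/k}$. Since $k\to\infty$ as $\Delta\to0$, the modulus has every power type $q>2$.

(IV) *The projection.* Let $\delta_{k-1}\le\delta<\delta_{k-2}$ with $k$ large, and let $\Pi$ be the coordinate projection onto the blocks $j<k$. Given $z\in F_\delta$, let $z'$ agree with $Tz$ in those blocks and be an arbitrary vertex in each block $j\ge k$. By (3.9) and $\delta_k=\delta_{k-1}^4$,
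$$\|Az'\|^2\le(1-2\delta_{k-1}^2)\delta^2+\sum_{j\ge k}\delta_j^2\le\delta^2.$$
Average over the vertices in finitely many blocks and pass to the limit. We get $\Pi Tz+(I-\Pi)x\in K_\delta$, and so
$$\operatorname{dist}\big(\Pi z+(I-\Pi)x,K_\delta\big)\le\delta.$$
By convexity and continuity, this inequality holds for every $z\in K_\delta$.

Take $z=P_{K_\delta}x$. Then $\|x-z\|\le\|\Pi(x-z)\|+\delta$, whence $\|(I-\Pi)(x-z)\|^2\le2\delta$. The mapping $I-T^{(k)}$ is 1-Lipschitz by (3.2). Therefore
$$\rho(\delta)\ge w_k^8-\sqrt{2\delta}\ge w_k^8/2.$$
Now $\log(1/\delta)>4^{k-2}$, while $\log(1/w_k)$ is $O(k^2)$ in case (ii) and $O(k^22^k)$ in case (iii). Thus $\rho(\delta)\ge e^{-G(\log(1/\delta))}$ on some interval $(0,\delta^*]$.

In particular $P_{K_{\delta^*}}x\ne p$, so $R:=\operatorname{dist}(x,K_{\delta^*})<\|x-p\|$. For $\delta\ge\delta^*$, the point $P_{K_\delta}x$ lies in the compact set $\{z\in C:\|z-x\|\le R\}$. This set contains no fixed point, so the residual has a positive minimum on it. This proves (3.8). ∎

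We next give the upper estimates needed for sufficiency. Part (a) is the classical computation behind Zarantonello's inequality [10]. The other parts follow Bruck's plan [1] of combining a two-point estimate with sampling.

**Lemma 3.4.** *Let $T:C\to C$ be a strict pseudocontraction, with $\operatorname{diam}C\le1$, and write $\delta=e^{-\ell}$.*

(a) *If $E$ is a Hilbert space, then $\omega_T(\delta)\le B\sqrt\delta$ for $\delta\le1$.*

(b) *If $\delta_E$ has power type, then $\omega_T(\delta)\le e^{-c\sqrt\ell}$ for large $\ell$.*

(c) *In general, $\omega_T(\delta)\le B\sqrt{(\log\ell)/\ell}$ for large $\ell$.*

*Proof.* (a) For a convex combination $z=\sum\mu_jz_j$ of points of $F_\delta$,
$$\lambda\sum\mu_j\|Az-Az_j\|^2\le\sum\mu_j\langle Az_j,z_j-z\rangle\le\delta.$$
Hence $\|Az\|\le\delta+\sqrt{\delta/\lambda}$.

(b) By Lemma 2.2 we may assume that $T$ is nonexpansive. Let $z$ be the midpoint of $y,y'\in F_\delta$, and let $0<\tau\le1$. We claim that $\operatorname{dist}(z,F_{\delta/\tau})\le B\tau^{1/q}$.

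This is trivial if $s:=\delta/\tau\ge1$. Otherwise the contraction principle gives $u\in C$ with $u=sz+(1-s)Tu$. Then $\|Au\|\le s$ and
$$\|u-y\|\le s\|z-y\|+(1-s)(\|u-y\|+\delta).$$
So $\|u-y\|\le R:=\|z-y\|+\tau\le2$, and likewise $\|y'-u\|\le R$. The midpoint of $u-y$ and $y'-u$ has norm $R-\tau$. Hence $c(2\|u-z\|/R)^q\le\tau/R$, which proves the claim.

By induction, an average of $2^k$ points of $F_\delta$ is within $kB\tau^{1/q}$ of $F_{\delta/\tau^k}$. Lemma 2.3 gives
$$\omega_T(\delta)\le\delta\tau^{-k}+2kB\tau^{1/q}+2\sqrt{S2^{-k}}.$$
Take $\tau=e^{-\sqrt\ell}$ and $k=\lfloor\sqrt\ell/2\rfloor$.

(c) Let $z$ be the midpoint of $y,y'\in F_\delta$. Adding (1.1) for the pairs $(y,z)$ and $(z,y')$ gives
$$\lambda\|Ay-Az\|^2\le\tfrac12\langle Ay-Ay',J(y-y')\rangle\le\delta.$$
Thus $\|Az\|\le\sqrt{4\delta/\lambda}$, a bound that is trivial for $\delta>1$. By induction, averages of $2^k$ points of $F_\delta$ have residual at most $(4/\lambda)\delta^{2^{-k}}$. Since $A$ is $1/\lambda$-Lipschitz, Lemma 2.3 gives
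$$\lambda\,\omega_T(\delta)\le4\delta^{2^{-k}}+\sqrt{S2^{-k}}.$$
Choose $k$ with $2^k\le\ell/\log\ell<2^{k+1}$. ∎

**Theorem 3.5.** *For a sequence $\{t_n\}\subset(0,1)$, condition (U) is equivalent to the following statement.*

> *For every uniformly convex, 2-uniformly smooth $E$, every bounded closed convex $C\subset E$, every finite family of strict pseudocontractions $T_i:C\to C$ with $\mathcal F\ne\emptyset$, all convex weights, and every $x\in C$, the sequence (1.2) converges strongly to $P_{\mathcal F}x$.*

*If $E$ is also required to have modulus of convexity of power type, the statement is equivalent to (P). If $E$ is required to be a Hilbert space, it is equivalent to (H). When (H), (U), or (P) fails, convergence to $P_{\mathcal F}x$ fails for the example in Theorem 3.3(i), (ii), or (iii), respectively.*

*Proof.* (I) *Reformulation.* Let $f(s)=\sqrt s$ in case (P) and $f(s)=\log\max\{s,1\}$ in case (U). Define
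$$M_{-1}=0,\qquad M_n=f(\max\{M_{n-1},\beta_n\}).$$
Then $M_n=\max_{k\le n}f^{\circ(n-k+1)}(\beta_k)$. In case (U) we have $\log^*f(s)=\max\{\log^*s-1,0\}$. Thus each of (P) and (U) says exactly that the corresponding sequence $M_n$ tends to infinity.

(II) *Reduction to residuals.* For sufficiency we rescale so that $\operatorname{diam}C\le1$. Put $r_n=\max_i\|x_n-T_ix_n\|$ and $\omega=\max_i\omega_{T_i}$. By Lemma 3.4, $\omega(0)=\omega(0+)=0$. In particular, the closed set $\mathcal F$ is convex. Since $\|x_n-y_n\|\le r_n$,
$$r_{n+1}\le\omega(t_nr_n).\tag{3.10}$$

Suppose that $r_n\to0$. Every weak cluster point of $\{x_n\}$ lies in the set $K_\delta$ of each $T_i$ for every $\delta>0$, and hence in $\mathcal F$. Also $\|x_n-x\|\le\|P_{\mathcal F}x-x\|$, because $\mathcal F\subset C_n$ for all $n$. As in [4], weak lower semicontinuity of the norm and uniform convexity give $x_n\to P_{\mathcal F}x$.

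It therefore suffices to prove $r_n\to0$. By (3.10) we may assume that all $r_n$ are positive. Put $\ell_n=\log(1/r_n)\ge0$.

(III) *Sufficiency.* In a Hilbert space, $r_{n+1}\le B\sqrt{t_nr_n}$ with $B\ge1$. Hence
$$r_{n+1}\le B^2\exp\Big(-\frac12\sum_{k\le n}2^{k-n}\beta_k\Big),\tag{3.11}$$
and (H) suffices.

In the other two cases, Lemma 3.4 and (3.10) give $c\in(0,1]$ and $B$ such that
$$\ell_{n+1}\ge cf(\ell_n+\beta_n)-B\qquad\text{for all }n.$$
For either choice of $f$, a sufficiently large $b$ satisfies
$$f\big((s+b)/c^2\big)\le f(s)/c+(b-B)/c^2\qquad\text{for all }s\ge0.$$
Consequently $v_n=(\ell_n+b)/c^2$ satisfies $v_{n+1}\ge f(\max\{v_n,\beta_n\})$. By induction $v_{n+1}\ge M_n$. So $M_n\to\infty$ implies $r_n\to0$.

(IV) *Necessity.* Run (1.2) with $N=1$ on the appropriate example from Theorem 3.3. Then $r_{n+1}=\rho(t_nr_n)>0$, and convergence to a fixed point forces $\ell_n\to\infty$.

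In example (i), $\ell_0=0$ and $\ell_{n+1}\le(\ell_n+\beta_n)/2$. Thus $\ell_{n+1}\le\frac12\sum_{k\le n}2^{k-n}\beta_k$, and (H) is necessary.

In the other examples, (3.8) provides $\ell^*$ such that
$$\ell_{n+1}\le G(s)\quad\text{whenever }s\ge\max\{\ell_n+\beta_n,\ell^*\}.\tag{3.12}$$
Let $\Psi(s)=s\log^5s$ in case (P) and $\Psi(s)=s^3$ in case (U). Then $G(2\Psi(s))$ is $O(\sqrt s\log^{9/2}s)$ and $O(\log^2s)$, respectively. We can therefore choose $b\ge\max\{\ell_0,\ell^*\}$ such that
$$1\le f(s)\le s\le\Psi(s),\qquad G(2\Psi(s))\le\Psi(f(s))\qquad(s\ge b).$$
We claim that
$$\ell_n\le\Psi(\max\{M_{n-1},b\}).\tag{3.13}$$
This holds for $n=0$. If it holds for $n$, put $s=\max\{M_{n-1},\beta_n,b\}$. Then $\ell_n+\beta_n\le2\Psi(s)$, and (3.12) gives
$$\ell_{n+1}\le\Psi(f(s))\le\Psi(\max\{M_n,b\}).$$
This proves (3.13). Hence $\ell_n\to\infty$ forces $M_n\to\infty$. ∎

**Corollary 3.6.** (a) *For the mappings in Theorem 3.3(ii) and (iii), the function $\gamma$ of [4, Lemma 3.1] cannot satisfy $\gamma(s)\ge cs^p$ near $0$ for any $c,p>0$.*

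(b) *Let $t_n=1/(n+2)$. On bounded closed convex sets in Hilbert spaces, $r_n=O(1/n)$. In the example of Theorem 3.3(ii), $r_n\ge\exp(-B(\log\log n)^2)$ for all large $n$.*

*Proof.* The lemma of [4] gives $\omega_T(\delta)\le\delta+\alpha^{-1}\gamma^{-1}(2\alpha\delta)$ for a fixed $\alpha>0$. A power lower bound on $\gamma$ would thus contradict (3.8), which proves (a).

The first assertion of (b) follows from (3.11). For the second, (3.13) gives $\ell_n=O((\log\log n)^3)$. Then (3.12) gives $\ell_{n+1}\le G(2\log n)$ for large $n$. ∎

**Remark 3.7.** The three conditions are distinct. Let $t_n=1/2$ except when $n=j^2$ with $j\ge1$.

- If $t_{j^2}=\exp(-5^j)$, then (H) holds and (P) fails.
- If $t_{j^2}=\exp(-\exp5^j)$, then (P) holds and (U) fails.
- If $1/t_{j^2}$ is an exponential tower of height $3j$, then (U) holds, although $t_n=1/2$ on a set of density one.

**Remark 3.8.** Without boundedness of $C$, Theorem 3.2 and Corollary 3.3 of [4] fail even in Hilbert space. Let $e_0,e_1,\dots$ be an orthonormal basis of $\ell_2$, and set
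$$T0=Te_0=0,\qquad T(e_0\pm ke_k)=e_0\pm\sqrt{k^2-1}\,e_k,\qquad k\ge1.$$
The image of $e_0\pm ke_k$ has norm $k$, so these values define a nonexpansive mapping. Extend it to $C=\ell_2$ by Lemma 2.4. The points $e_0\pm ke_k$ have residual at most $1/k$, so $e_0\in K_\delta$ for every $\delta>0$. Started at $e_0$, the scheme (1.2) stays at this nonfixed point for every choice of $\{t_n\}$. The proof in [4] applies its Lemma 3.1 to points that need not lie in one fixed ball.

**Remark 3.9.** For moduli of power type, Theorem 3.3(iii) matches Lemma 3.4(b) up to a factor $O(\log^2\ell)$ in the exponent. In the general class, the worst case of $\log(1/\omega_T(e^{-\ell}))$ lies between the orders $\log\ell$ and $\log^2\ell$. We have not determined its exact order. Neither gap affects the equivalences in Theorem 3.5.
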